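# Well-Conditioned RealNVP Flows Learn Smooth Densities at the Minimax Rate up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference from synthetic data relies on a generator that is accurate in total variation. This paper determines, up to logarithmic factors, how accurate a well-conditioned affine coupling flow (RealNVP) can be. We fix a dimension $d\ge2$ and consider densities whose log-ratio to the standard Gaussian is bounded in the Hölder norm of order $\beta>1$. A RealNVP flow with $\tilde O(\varepsilon^{-d/\beta})$ nonzero ReLU parameters approximates any such density within Hellinger distance $\varepsilon$, without padding or learned linear layers. The Jacobians of all its intermediate maps, and their inverses, are bounded independently of $\varepsilon$ on a ball carrying all but a negligible part of the mass. This size is optimal up to logarithms in the class of flows considered. Penalized maximum likelihood over that class attains the minimax rate $n_h^{-\beta/(2\beta+d)}$ from $n_h$ observations, up to logarithms and without knowledge of $\beta$. The depth of the construction is polynomial in $1/\varepsilon$. For $\beta<d/\lceil d/2\rceil$, we show that well-conditioned flows need polynomial depth, whatever their width. As an application, we obtain an explicit holdout size at which Perturbation-Assisted Inference with a RealNVP generator is valid for every statistic.

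## I. Introduction

Monte Carlo inference from synthetic data is only as reliable as its generator. Liu, Shen, and Shen [1] make this precise in their Perturbation-Assisted Inference (PAI) framework, where the error of a test is controlled by the total variation error of a generator trained on a holdout sample. For diffusion models, they appeal to the rates of [2]. For the RealNVP flow [3] used in their sentiment analysis, they bound the error of maximum likelihood by the larger of an estimation term and an approximation term. They leave the second term open and note the lack of approximation bounds for flows.

The difficulty comes from the architecture. A RealNVP layer changes half of the coordinates affinely, and its neural network sees only the other half. Approximation theory for networks therefore does not apply directly to a transport of all $d$ variables.

Universality is known in several forms. Qualitative theorems for couplings combined with invertible linear layers appear in [4], [5], [6]. Three couplings suffice in Wasserstein distance, but that construction is nearly singular [7], and ill-conditioning causes numerical failure in practice [8]. Well-conditioned flows approximate log-concave laws in Wasserstein distance after Gaussian padding [9]. More recently, [10] proves weak convergence of RealNVP approximations to Boltzmann distributions.

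Quantitative results are available for triangular maps [11], neural differential equations [12], and spline couplings [13]. See also [14] for error bounds for coupling flows under smoothness assumptions on the transport. To our knowledge, optimal rates for unpadded, well-conditioned affine couplings have not been established.

This paper supplies such rates in fixed dimension, for densities whose log-ratio to the Gaussian has bounded $\beta$-Hölder norm with $\beta>1$. Specifically,

1. **Approximation of Transports.** RealNVP approximates the flow of a smooth vector field together with its Jacobian. Its intermediate maps obey the conditioning bound of the differential equation up to a factor of three (Theorem 1).
2. **Approximation of Densities.** Size $\tilde O(\varepsilon^{-d/\beta})$ gives Hellinger error $\varepsilon$ (Theorem 2).
3. **Estimation.** Penalized maximum likelihood over well-conditioned flows is adaptive and minimax up to logarithms (Theorem 3).
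4. **Necessity.** The size and the rate cannot be improved beyond logarithms. When $\beta<d/\lceil d/2\rceil$, either the depth or the conditioning must grow polynomially (Theorem 4).

Section II defines the flows, and Section III describes the construction. Section IV gives the statistical guarantees, which Section V applies to PAI. The supplementary materials contain all proofs.

## II. Affine Coupling Flows

### A. Architecture

Write $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d\ge2$, $d_1=\lceil d/2\rceil$, and $d_2=\lfloor d/2\rfloor$. A *flow* is a composition $T=T_K\circ\cdots\circ T_1$ in which
$$T_k(x,y)=\big(x,\;y\odot e^{s_k(x)}+t_k(x)\big)$$
for odd $k$, with the roles of $x$ and $y$ exchanged for even $k$. The locally Lipschitz pair $(s_k,t_k)$ is the *conditioner*. For even $d$, this alternation is the reverse permutation of [1], up to relabeling.

Let $T_{k:l}=T_l\circ\cdots\circ T_k$, with an empty composition equal to the identity. If $U$ has the standard Gaussian density $\phi$, then the synthetic observation $T^{-1}(U)$ has density
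$$p_T(z)=\phi(T(z))\exp\Big(\sum_{k=1}^K\mathbf 1^\top s_k\Big),\tag{1}$$
where $s_k$ is evaluated at the unchanged block of $T_{1:k-1}(z)$.

**Conditioning.** Let $B_R$ be the open ball of radius $R$ about the origin, and let $J_T$ denote the Jacobian.

**Definition 1 (Stability).** Let $\Lambda,R\ge2$. A flow is *$(\Lambda,R)$-stable* if, for every $k$ and almost every $z\in B_R$, we have $|T_{1:k}(z)|\le\Lambda R$ and all singular values of $J_{T_{1:k}}(z)$ lie in $[1/\Lambda,\Lambda]$.

The definition constrains every intermediate map, so it prevents one layer from compressing information that a later layer recovers. A bounded region is needed because a layer with a nonconstant scale is never globally Lipschitz.

**Function Class.** For an integer $W\ge3$, let $\mathcal F(W,\Lambda,R)$ consist of the $(\Lambda,R)$-stable flows with at most $W$ layers whose conditioners are ReLU networks of depth at most $\log^2W$. These networks have at most $W$ nonzero parameters in total, each bounded in magnitude by $W$.

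### B. Data-Generating Distribution

For $a=k+\gamma$ with $k\ge0$ an integer and $0<\gamma\le1$, let $\|g\|_a$ be the sum of the suprema of the derivatives of $g$ through order $k$ and the $\gamma$-Hölder seminorm of the $k$th derivative. Let $\|g\|_0=\sup|g|$. In particular, $\|g\|_1=\|g\|_0+\operatorname{Lip}(g)$.

For $\beta>1$ and $M_0>0$, define
$$\mathcal P(\beta,M_0)=\Big\{p=\phi e^f:\ \int p=1,\ \|f\|_\beta\le M_0\Big\}.$$
Its members need not be log-concave or unimodal. We use the Hellinger distance $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, which satisfies $\mathrm{TV}\le h$.

## III. Approximation through Commutators

The construction has three components.

1. **Products from Brackets.** Set $[X,Y]=J_YX-J_XY$. For functions $a(x)$ and $b(y)$, and $w=x_1-\text{constant}$, direct differentiation gives
$$[\,b\,\partial_{x_1},\;wa\,\partial_{y_m}]+[-wb\,\partial_{x_1},\;a\,\partial_{y_m}]=a(x)b(y)\,\partial_{y_m}.\tag{2}$$
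Each of the four fields on the left integrates exactly to a coupling layer. The right side need not be affine in any coordinate.

2. **Localization.** At resolution $1/N$, we take $a$ to be one bump and let $b$ carry a whole row of spline coefficients. The resulting commutators are exactly the identity outside a thin slab. Their errors therefore do not accumulate across slabs.

3. **Correction of the Residual.** One pass has only low-order accuracy. We apply the construction again to the remaining diffeomorphism, at a much finer resolution. After $O(\log\log N)$ passes, the error is of the order of the spline error, up to logarithms.

**Connection with Earlier Ideas.** Identity (2) is a case of a formula of Kaliman and Kutzschebauch [15], from the Andersén–Lempert theory of holomorphic automorphisms [16]. The rapidly increasing resolutions are borrowed from Nash–Moser iteration; see [17]. Our contribution is to combine them with localization so as to keep both a nearly optimal parameter count and stability.

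**Theorem 1 (Stable approximation of transports).** *Let $\beta>1$ and $S_1>0$. There is $C=C(d,\beta,S_1)$ with the following property. Let $F$ be the flow map, over a compact time interval, of a jointly continuous vector field $v_t$ satisfying*
$$\int\|v_t\|_1\,dt\le S_1,\qquad\int\|v_t\|_{\beta+1}\,dt\le S,\qquad S\ge1.$$
*For $R\ge C$ and $0<\varepsilon\le1/C$, put $\omega=SR\log(1/\varepsilon)$. Then there is $T\in\mathcal F(W,3e^{S_1},R)$ with $K$ layers such that*
$$W\le\omega^C\varepsilon^{-d/\beta},\qquad K\le\omega^C\varepsilon^{-d_1/\beta},$$
*and $|T-F|+\|J_T-J_F\|\le\varepsilon$ almost everywhere on $B_R$.*

**Remark 1.** Every constructed layer is a pure scaling or a pure translation, so it is inverted by negating its conditioner. Thus $T^{-1}$ is a RealNVP flow of the same size. This is the direction parametrized in [1].

## IV. Statistical Guarantee and Justification

In this section, $c$, $C$, and $\Lambda_0$ are positive constants depending only on $(d,\beta,M_0)$.

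### A. Approximation Error

**Theorem 2 (Stable approximation of densities).** *Let $p\in\mathcal P(\beta,M_0)$, $0<\varepsilon\le c$, and $\log(1/\varepsilon)\le R\le\log^2(1/\varepsilon)$. There is $T\in\mathcal F(W,\Lambda_0,R)$ with $K$ layers, where*
$$W\le\varepsilon^{-d/\beta}\log^C(1/\varepsilon),\qquad K\le\varepsilon^{-d_1/\beta}\log^C(1/\varepsilon),$$
*such that*
$$\sup_{B_R}|\log(p_T/p)|\le\varepsilon,\qquad\int_{B_{R-1}^c}(p+p_T)\le\varepsilon^2/2.\tag{3}$$
*In particular, $h(p_T,p)\le\varepsilon$.*

The conditioning bound $\Lambda_0$ stays fixed as the accuracy and the depth increase.

### B. Estimation Error

Let $Z_1,\dots,Z_{n_h}$ be an iid holdout sample from $p$, and choose any $\Lambda\in[\Lambda_0,n_h]$. Let $(\tilde W,\tilde T)$ be a measurable maximizer, to within one, of
$$\sum_{i=1}^{n_h}\log p_T(Z_i)-W\log^4n_h\quad\text{over }3\le W\le n_h,\ T\in\mathcal F(W,\Lambda,\log n_h).\tag{4}$$

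**Theorem 3 (Rate of penalized maximum likelihood).** *For $n_h\ge C$,*
$$\sup_{p\in\mathcal P(\beta,M_0)}\operatorname{E}h^2(p_{\tilde T},p)\le n_h^{-2\beta/(2\beta+d)}\log^Cn_h.$$

**Remark 2.** With $\Lambda=\log n_h$, criterion (4) involves neither $\beta$ nor $M_0$.

**Remark 3.** The sensitivity bound in [1] grows exponentially with the number of layers. At our depth, it would cost a polynomial factor in the entropy. Lemma 6 shows that stability reduces this cost to a logarithm.

### C. Lower Bounds

**Theorem 4 (Necessary sample size, network size, and depth).** *Let $R\ge d+2$ and $0<\varepsilon\le c$.*

1. *Every estimator $\tilde p$ based on $n_h$ observations satisfies*
$$\sup_{p\in\mathcal P(\beta,M_0)}\operatorname{E}\mathrm{TV}(\tilde p,p)\ge c\,n_h^{-\beta/(2\beta+d)}.$$
2. *If $\mathcal F(W,\Lambda,R)$ approximates every $p\in\mathcal P(\beta,M_0)$ within total variation $\varepsilon$, then*
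$$W\big(\log^3W+\log(\Lambda R/\varepsilon)\big)\ge c\,\varepsilon^{-d/\beta}.$$
3. *Suppose $\beta<d/d_1$. If the same approximation is achieved by $(\Lambda,R)$-stable flows with at most $K$ layers and arbitrary locally Lipschitz conditioners, then $K\Lambda R\ge\varepsilon^{-c}$.*

For even $d$, part 3 covers $1<\beta<2$. In that range, on a ball of logarithmic radius, a flow of bounded depth must be polynomially ill-conditioned for some target. Wider conditioners cannot prevent this.

## V. Applications

### A. Perturbation-Assisted Inference

Under the null hypothesis, let the inference sample $\boldsymbol Z$ consist of $n$ iid observations from $p\in\mathcal P(\beta,M_0)$, independent of the holdout sample. Draw $D$ independent synthetic samples $\boldsymbol Z'^{(j)}$ of size $n$ from $p_{\tilde T}$. For any real statistic $H$, set
$$\hat\pi=\frac{1+\#\{j:H(\boldsymbol Z'^{(j)})\ge H(\boldsymbol Z)\}}{D+1}.$$

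Condition on the holdout sample. If $\boldsymbol Z$ came from $p_{\tilde T}$, exchangeability would make $\hat\pi$ a valid P-value. Replacing that law by the true one changes probabilities by at most $\sqrt n\,h(p_{\tilde T},p)$. Theorem 3 therefore gives
$$\Pr(\hat\pi\le\alpha)\le\alpha+\sqrt n\;n_h^{-\beta/(2\beta+d)}\log^Cn_h.$$
A holdout of size $n^{1+d/(2\beta)}\log^{C'}n$, with $C'$ large enough, thus suffices for asymptotic validity for every statistic. No assumption on the approximation error remains.

### B. Bounded Data

Let $q$ be a density on $(0,1)^d$ whose logarithm has bounded $\beta$-Hölder norm. A coordinatewise probit transform gives the density $\phi\cdot(q\circ\Phi)$, where $\Phi$ is the Gaussian distribution function applied to each coordinate. This density belongs to $\mathcal P(\beta,M_0)$ for a suitable $M_0$. Hellinger distance is invariant under the transform, so the rates of Theorems 2 and 3 also hold for $q$ after this fixed preprocessing.

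## VI. Conclusion

On $\mathcal P(\beta,M_0)$, restricting a generator to well-conditioned affine couplings costs at most logarithmic factors in statistical accuracy. This supplies the approximation theory needed to justify PAI with RealNVP on that class.

The results have limitations. The constants depend on the dimension, and we do not address the optimization of (4). The stable construction requires $\beta>1$. The upper and lower depth exponents are not matched, and we do not know whether growing depth is necessary when $\beta\ge d/d_1$.

# Supplementary Materials

## S-I. Overview

Section S-II proves the lemmas behind Theorem 1. Section S-III bounds the entropy of stable flows, and Section S-IV proves the main results.

Put $\sigma=\beta+1>2$. Constants may change between lines. In Sections S-II and S-III, they depend only on $(d,\beta)$. We use the following standard Hölder estimates; see the appendix of [17].

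- **(H1)** For $N\ge1$, $\|g\|_1\le C(N\|g\|_0+N^{1-\sigma}\|g\|_\sigma)$.
- **(H2)** If $\|u\|_\sigma\le c$, then $\mathrm{id}+u$ is a diffeomorphism, $\|(\mathrm{id}+u)^{-1}-\mathrm{id}\|_\sigma\le C\|u\|_\sigma$, and $\|g\circ(\mathrm{id}+u)\|_\sigma\le C\|g\|_\sigma$. By Picard iteration, the flow $f$ of a field with $\int\|v_t\|_\sigma dt\le c$ satisfies $\|f-\mathrm{id}\|_\sigma\le C\int\|v_t\|_\sigma dt$.
- **(H3)** If $g\ge c_0>0$, $\|g\|_1\le C_0$, and $a\ge1$, then $\|\log g\|_a\le C(1+\|g\|_a)$, where $C$ also depends on $(a,c_0,C_0)$.

## S-II. Technical Lemmas for Proving Theorem 1

**Lemma 1 (Propagation of errors).** *Let $L\ge1$.*

*(a) Given maps $f_k,g_k$ for $1\le k\le K$, set $z_k=f_{1:k}(z)$ and $z_k'=g_{1:k}(z)$. Suppose every $f_{k+1:l}$ is $L$-Lipschitz on the ball $B(z_k,r)$. Suppose also that $|g_k(z'_{k-1})-f_k(z'_{k-1})|\le\eta$ whenever $|z'_{k-1}-z_{k-1}|\le r/4$. If $KL\eta\le r/4$, then $|z_k'-z_k|\le KL\eta$ for all $k$.*

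*(b) Suppose matrices satisfy $\|A_l\cdots A_{k+1}\|\le L$ for $0\le k\le l\le K$, and $\|A_k'-A_k\|\le\eta\le1/(2KL)$. Then $\|A_l'\cdots A_1'-A_l\cdots A_1\|\le2KL^2\eta$ for all $l$.*

**Proof of Lemma 1:** For (a), use induction on $l$ and the identity
$$z_l'-z_l=\sum_{k=1}^l\big[f_{k+1:l}(z_k')-f_{k+1:l}(f_k(z'_{k-1}))\big].$$
The two arguments in each summand are at most $\eta$ apart. For $k<l$, both lie in $B(z_k,r)$. For $k=l$, the outer map is the identity. Each summand therefore has norm at most $L\eta$.

For (b), the difference equals $\sum_kA_l\cdots A_{k+1}(A'_k-A_k)A'_{k-1}\cdots A'_1$. Induction gives $\|A'_{k-1}\cdots A'_1\|\le2L$ and hence the bound. $\square$

**Lemma 2 (Consequences of stability).** *Let $T$ be $(\Lambda,R)$-stable, $z\in B_{R-1}$, and $z_k=T_{1:k}(z)$. Then every $T_{k+1:l}$ is $\Lambda^2$-Lipschitz on $B(z_k,1/\Lambda)$. Within distance $1/(2\Lambda)$ of its argument at $z_k$, the conditioner of $T_{k+1}$ has magnitude and Lipschitz constant at most $(\Lambda R)^C$, and the entries of $e^{s_{k+1}}$ lie in $[\Lambda^{-2},\Lambda^2]$.*

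**Proof of Lemma 2:** The map $T_{1:k}$ is a locally bi-Lipschitz homeomorphism of $\mathbb R^d$. Its inverse has Jacobian norm at most $\Lambda$ almost everywhere on $T_{1:k}(B_R)$. The inverse is therefore $\Lambda$-Lipschitz on the largest ball about $z_k$ contained in that set. It sends some boundary point of this ball to $\partial B_R$, so the radius is at least $1/\Lambda$. The first claim follows from $T_{k+1:l}=T_{1:l}\circ T_{1:k}^{-1}$.

On this ball, the singular values of $J_{T_{k+1}}$ lie in $[\Lambda^{-2},\Lambda^2]$ almost everywhere. The entries of $e^{s_{k+1}}$ are continuous and are eigenvalues of this Jacobian, so they lie in the same interval.

Suppose the layer updates $y$, and write $z_k=(x,y)$. For $|x'-x|\le1/(2\Lambda)$, the $m$th entry of $e^{s_{k+1}(x')}$ is the $y_m$-component of
$$2\Lambda\big[T_{k+1}(x',y+e_m/(2\Lambda))-T_{k+1}(x',y)\big].$$
It is thus $4\Lambda^3$-Lipschitz in $x'$, which gives the bounds on $s_{k+1}$. Subtracting $y\odot e^{s_{k+1}(x')}$ from the updated block gives those on $t_{k+1}$. $\square$

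Let $k_0=\lceil\sigma\rceil$. Let $\mathsf B$ denote the tensor-product cardinal B-spline of degree $k_0+4$, in any number of variables. It is compactly supported and of class $C^{k_0+3}$.

A *term* is a function $u\mapsto b(N'u-j)$, where $b(u)$ is $\mathsf B(u)$ or $u_1\mathsf B(u)$. A *spline flow* has conditioners that are constants or linear combinations of terms. We count terms with repetition over all layers. A *partial composition* of a flow is the composition of an initial segment of its layers.

**Lemma 3 (One correction).** *Put $\kappa=(\beta-1)/3$. Let $\rho,N\ge1$ and $0<M\le c\rho^{-2}$. Suppose $v$ vanishes outside $B_\rho$ and*
$$\|v\|_\sigma\le M,\qquad\|v\|_0\le MN^{\kappa-\sigma}.$$
*There is a spline flow $\Psi$ with at most $C(\rho N)^{d_1}$ layers and $C(\rho N)^d$ terms, equal to the identity outside $B_{\rho+C/N}$, such that*
$$\|\Psi-\mathrm{id}-v\|_\sigma\le CM,\qquad\|\Psi-\mathrm{id}-v\|_0\le CMN^{-\sigma}.\tag{5}$$
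*On $B_{2\rho}$, each partial composition $\Psi'$ satisfies $\|J_{\Psi'}-I\|\le C\rho\sqrt M$ and $|\Psi'(z)-z|\le\rho+C$.*

**Proof of Lemma 3:** Conjugation by a dilation preserves the form of a layer and the values of its Jacobian. We may therefore work with $V(z)=Nv(z/N)$. In these coordinates, it suffices for (5) to show
$$\|\Psi-\mathrm{id}-V\|_\sigma\le CMN^{-\beta}.\tag{6}$$
Set
$$A=MN^{\kappa-\beta},\qquad\mu=\sqrt M\,N^{-\kappa},\qquad\nu=\sqrt M\,N^{-(\beta+2)/3}.$$
Then
$$\|V\|_0\le A=\mu\nu,\qquad\nu\le\mu\le1,\qquad A\mu\le MN^{-\beta},\qquad N\nu\le\sqrt M.\tag{7}$$

*Spline expansion.* Take a local quasi-interpolant $QV=\sum_{i\in\mathbb Z^d}c_i\mathsf B(\cdot-i)$ that reproduces polynomials of degree $k_0$ [18]. Each $c_i$ is a fixed linear combination of values of $V$ within distance $C$ of $i$. Hence $|c_i|\le CA$, and $c_i=0$ for $|i|>\rho N+C$.

The top Hölder seminorm of $V$ is at most $MN^{-\beta}$. Subtracting a Taylor polynomial on each ball of radius $C$ gives
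$$\|QV-V\|_\sigma\le CMN^{-\beta}.\tag{8}$$

*One slab.* The $y_m$-component of $QV$ is $A\sum_{j\in\mathbb Z^{d_1}}a_j(x)b_j(y)$, where $a_j=\mathsf B(\cdot-j)$. Each $b_j$ has at most $C(\rho N)^{d_2}$ terms, and its derivatives through order $k_0+3$ are bounded by $C$.

Fix $j$, put $w=x_1-j_1$, and define
$$X_1=b_j\partial_{x_1},\quad Y_1=wa_j\partial_{y_m},\quad X_2=-wb_j\partial_{x_1},\quad Y_2=a_j\partial_{y_m}.$$
The flows of $X_1,Y_1,Y_2$ are translation layers. The flow $e^{\nu X_2}$ multiplies $w$ by $e^{-\nu b_j(y)}$. We implement it as a scaling layer between two constant translations, inserting identity layers where alternation requires them.

For $i=1,2$, consider
$$\Gamma_i(\nu,\mu,\cdot)=e^{-\mu Y_i}\circ e^{-\nu X_i}\circ e^{\mu Y_i}\circ e^{\nu X_i}.$$
The map $e^{\nu X_i}$ changes only $w$, by a bounded amount or a bounded factor. If $|x-j|>C$, both $Y_i$-steps therefore act trivially, and the $X_i$-steps cancel. Thus $\Gamma_i$ is the identity outside the slab $\{|x-j|\le C\}$. Similarly, it is the identity when $|y|>\rho N+C$, because both $X_i$-steps then act trivially.

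On a unit neighborhood of the slab, all derivatives of $\Gamma_i$ in $(\nu,\mu,z)$ through order $k_0+3$ are bounded by $C$, for parameters in $[0,1]^2$. Moreover, $\Gamma_i$ is the identity when either parameter is zero, and $\partial_\nu\partial_\mu\Gamma_i(0,0,\cdot)=[X_i,Y_i]$. From
$$\Gamma_i-\mathrm{id}=\nu\mu\int_0^1\!\!\int_0^1(\partial_\nu\partial_\mu\Gamma_i)(\theta\nu,\theta'\mu,\cdot)\,d\theta\,d\theta',$$
we obtain
$$\|\Gamma_i-\mathrm{id}\|_{k_0+1}\le CA,\qquad\|\Gamma_i-\mathrm{id}-A[X_i,Y_i]\|_{k_0}\le CA\mu.\tag{9}$$
By (2), the two brackets sum to $a_jb_j\partial_{y_m}$. The $x$-components of $QV$ are treated in the same way with the blocks exchanged.

*Assembly.* Group the commutators by the component, the index $i$, and the residue of $j$ modulo a large fixed integer. There are boundedly many groups, and the slabs within a group are separated. Each commutator is a bijection fixing the complement of its slab, so it preserves that slab. The composition of a group is therefore exactly $\mathrm{id}+\sum(\Gamma_i-\mathrm{id})$. It satisfies (9) with the corresponding sum of brackets.

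To compose the groups, use
$$(\mathrm{id}+u_2)\circ(\mathrm{id}+u_1)-\mathrm{id}-u_1-u_2=\int_0^1\big(J_{u_2}\circ(\mathrm{id}+\theta u_1)\big)u_1\,d\theta.$$
Each of the boundedly many compositions adds an error of $\|\cdot\|_{k_0}$-norm at most $CA^2\le CA\mu$. The resulting flow satisfies $\|\Psi-\mathrm{id}-QV\|_{k_0}\le CA\mu$. Together with (7) and (8), this proves (6).

The $y$-components use $O((\rho N)^{d_1})$ commutators with $O((\rho N)^{d_2})$ terms each. For the $x$-components, the exponents are exchanged. This gives the stated counts. A commutator moves only points within distance $C$ of the support of its product $a_jb_j$, which gives the support claim.

*Partial compositions.* Any initial segment of complete commutators is within $CA$ of the identity in $\|\cdot\|_1$, by the same grouping argument. It is followed by at most four exponentials and possibly one uncancelled constant translation, of length at most $\rho N+C$.

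For starting points in $B_{2\rho N}$, we have $|w|\le C\rho N$ throughout these steps. The displacement of each exponential, and the deviation of its Jacobian from $I$, are at most
$$C\mu+C\nu(1+|w|)\le C\rho\sqrt M$$
by (7). Scaling back completes the proof. $\square$

**Lemma 4 (Iteration).** *Let $\rho\ge1$, $N\ge3$, and $\delta=c\rho^{-2}(\log N)^{-C}$. Suppose $f=\mathrm{id}$ outside $B_\rho$ and $\|f-\mathrm{id}\|_\sigma\le\delta$. There is a spline flow $\Theta$ with at most $C(\rho N)^{d_1}\log N$ layers and $C(\rho N)^d\log N$ terms such that*
$$\|\Theta-f\|_1\le N^{-\beta}.$$
*On $B_\rho$, each partial composition $\Theta'$ satisfies $\|J_{\Theta'}-I\|\le1/4$ and $|\Theta'|\le2\rho+C$.*

**Proof of Lemma 4:** Starting from $N$, repeatedly take the power $1-\kappa/\sigma$ until the value is at most two. List the values in increasing order as $N_1<\dots<N_\ell=N$. Then
$$N_l^{-\sigma}=N_{l+1}^{\kappa-\sigma},\qquad\ell\le C(1+\log\log N),\qquad\sum_lN_l^{-1}\le C.$$
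Put $M_l=C_1^l\delta$ for a large constant $C_1\ge2^\sigma$. Since $C_1^{\ell+1}\le C(\log N)^C$, the constants in $\delta$ can be chosen to make $\rho^2M_{\ell+1}$ smaller than any prescribed constant.

Set $f_0=f$. We maintain the bounds
$$\|f_{l-1}-\mathrm{id}\|_\sigma\le M_l,\qquad\|f_{l-1}-\mathrm{id}\|_0\le M_lN_l^{\kappa-\sigma}.\tag{10}$$
They hold for $l=1$ because $N_1\le2$.

Given (10), apply Lemma 3 at resolution $N_l$ to $f_{l-1}-\mathrm{id}$. Call the result $\Psi_l$, and put $f_l=f_{l-1}\circ\Psi_l^{-1}$. Since $f_l-\mathrm{id}=(f_{l-1}-\Psi_l)\circ\Psi_l^{-1}$, estimates (5) and (H2) give
$$\|f_l-\mathrm{id}\|_\sigma\le M_{l+1},\qquad\|f_l-\mathrm{id}\|_0\le M_{l+1}N_l^{-\sigma}.$$
This is (10) at the next level. All support radii remain below $\rho+C\sum_lN_l^{-1}\le\rho+C$.

Now $\Psi_{1:l}=f_l^{-1}\circ f$, so $\|\Psi_{1:l}-\mathrm{id}\|_1\le CM_{\ell+1}$. Combined with Lemma 3, this gives the bounds on the partial compositions of $\Theta=\Psi_{1:\ell}$. Finally, $f-\Theta=(f_\ell-\mathrm{id})\circ\Theta$. By (H1), its $\|\cdot\|_1$-norm is at most $CM_{\ell+1}N^{-\beta}\le N^{-\beta}$. $\square$

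**Lemma 5 (ReLU realization).** *Let $b(u)$ be $\mathsf B(u)$ or $u_1\mathsf B(u)$, and let $0<\eta<1/2$. There is a ReLU network $\tilde b$ with $\|\tilde b-b\|_1\le\eta$, with depth and size at most $C\log(1/\eta)$, and with parameters bounded by $C$.*

**Proof of Lemma 5:** We use the construction of [19], in the Lipschitz norm as in [20]. Let $\bar u_i$ be the projection of $u_i$ onto the support of the univariate spline. By the truncated-power formula, $b$ is a fixed polynomial in finitely many features $(\bar u_i-k)_+$. These features are bounded, Lipschitz, and exactly computable with ReLU units.

The piecewise linear interpolant of $t^2$ on $[0,1]$ with mesh $2^{-m}$ has Lipschitz-norm error $O(2^{-m})$. It is computed by a network with $O(m)$ bounded parameters [19]. Rescaling and polarization give multiplication on any fixed box with the same order of error. Boundedly many such multiplications produce the polynomial. Take $m$ of order $\log(1/\eta)$. $\square$

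## S-III. Entropy of Stable Flows

For a class of flows, consider partitions in which any two members of a cell have log-densities within $u$ of each other on $B_{R-1}$. Let $\mathcal H(u)$ be the logarithm of the smallest number of cells.

**Lemma 6 (Entropy).** *Let $0<u<1$.*

*(a) For $\mathcal F(W,\Lambda,R)$, we have $\mathcal H(u)\le CW\big(\log^3W+\log(\Lambda R/u)\big)$.*

*(b) For all $(\Lambda,R)$-stable flows with at most $K$ layers, we have $\mathcal H(u)\le(K\Lambda R)^Cu^{-d_1}\log(2/u)$.*

**Proof of Lemma 6:** Append identity layers so that every flow has $K$ layers, with $K=W$ in (a). Let $G=(\Lambda R)^C$ be the bound of Lemma 2. Record the values of each conditioner, clipped to $[-G,G]$, on a grid of mesh $\eta$ in the ball of radius $\Lambda R+1$. Here $\eta=uK^{-2}(\Lambda R)^{-C'}$ with $C'$ large.

Suppose the records of $T$ and $T'$ differ entrywise by at most $\eta$. Let $z_k,z_k'$ be their trajectories from a point of $B_{R-1}$. If $|z'_{k-1}-z_{k-1}|\le1/(4\Lambda)$, take the grid point nearest to the conditioning block of $z'_{k-1}$. It lies in the neighborhoods of Lemma 2 for both flows, so no clipping occurs there.

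The two conditioners at $z'_{k-1}$ therefore differ by at most $CG\eta$. It follows that
$$|T_k'(z'_{k-1})-T_k(z'_{k-1})|\le(\Lambda R)^C\eta.$$
Lemma 1(a), with $L=\Lambda^2$ and $r=1/\Lambda$, gives $|z_k'-z_k|\le K(\Lambda R)^C\eta$. By (1) and Lemma 2, the log-densities differ by at most $K^2(\Lambda R)^C\eta\le u$.

For (b), a record has at most $CK(\Lambda R/\eta)^{d_1}$ entries. Divide the range of each entry into $O(G/\eta)$ intervals and count the cells.

For (a), delete hidden units that have no nonzero parameters attached. All widths are then at most $CW$, and there are at most $W^{CW}$ architectures and sparsity patterns. Within one pattern, changing every parameter by at most $\zeta$ changes a conditioner on the grid by at most $\zeta\Lambda R\exp(C\log^3W)$. Indeed, each of its at most $\log^2W$ layers amplifies magnitudes and differences by at most $W^C$. Partition each of the at most $W$ parameter ranges with mesh $\zeta=\eta(\Lambda R)^{-1}\exp(-C\log^3W)$ and count the cells. $\square$

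## S-IV. Technical Proofs of Main Results

**Proof of Theorem 1:** Constants may now depend on $S_1$.

*Time slicing.* Put $\rho=R+S_1+3$. Multiply $v_t$ by a smooth cutoff that equals one on $B_{\rho-1}$, vanishes outside $B_\rho$, and has derivatives bounded independently of $\rho$. This changes the norms by constant factors and leaves trajectories from $B_{R+1}$ unchanged.

Take $N=\omega^{C'}\varepsilon^{-1/\beta}$ and $\delta$ as in Lemma 4. By (H2), time can be divided into $m\le CS/\delta$ intervals whose flow maps satisfy $\|f_j-\mathrm{id}\|_\sigma\le\delta$. Since $m\le CS\rho^2(\log N)^C$, a large choice of $C'$ makes $m^2N^{-\beta}$ an arbitrarily small constant multiple of $\varepsilon$.

*A stable spline flow.* Replace each $f_j$ by the flow $\Theta_j$ of Lemma 4. By Grönwall's inequality, all $f_{j+1:l}$ are $C$-Lipschitz. Lemma 1(a) bounds the trajectory errors by $CmN^{-\beta}$.

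Because $\sigma>2$, the Jacobians of the $f_j$ are uniformly Lipschitz. The Jacobians of $\Theta_j$ and $f_j$, evaluated along their respective trajectories, thus differ by at most $CmN^{-\beta}$. Lemma 1(b) gives
$$\|\Theta_{1:j}-f_{1:j}\|_1\le Cm^2N^{-\beta}\le\varepsilon/2,\qquad j\le m.$$

On $B_{R+1}$, the map $f_{1:j}$ moves points by at most $S_1$, and its Jacobian has singular values in $[e^{-S_1},e^{S_1}]$. In particular, $\Theta_{1:j}$ sends this ball into $B_\rho$. Lemma 4 now shows that, on $B_{R+1}$, every partial composition of the whole spline flow has singular values in $[e^{-S_1}/2,\,2e^{S_1}]$ and magnitude at most $2\rho+C\le5R/2$.

This flow has $K\le Cm(\rho N)^{d_1}\log N$ layers and at most $Cm(\rho N)^d\log N$ terms.

*ReLU conditioners.* By construction, every term has coefficient at most $C$, resolution at most $N$, and shift at most $C\rho N$. Constant translations have length at most $C\rho$.

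Replace each term using Lemma 5 with accuracy $\eta$. On $B_{3R}$, each layer changes by at most $(\rho N)^C\eta$ in value and, almost everywhere, in Jacobian. The spline layers have second derivatives bounded by $(\rho N)^C$ there. All layers are locally bi-Lipschitz, so the chain rule holds almost everywhere.

Apply Lemma 2 to the spline flow with radius $R+1$, and then both parts of Lemma 1. Almost everywhere on $B_R$, every partial composition changes by at most $(K\rho N)^C\eta$ in value and Jacobian. Take $\eta=\varepsilon(K\rho N)^{-C''}$ with $C''$ large. The total error is then at most $\varepsilon$, and the new flow is $(3e^{S_1},R)$-stable.

Each term costs $O(\log(1/\eta))$ parameters and depth, and all parameters are bounded by $C\rho N$. With $W=\lfloor\omega^C\varepsilon^{-d/\beta}\rfloor$, the size and magnitude constraints hold. The conditioner depth is $O(\log W)$, which is at most $\log^2W$ for small $\varepsilon$. This completes the proof. $\square$

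**Proof of Theorem 2:** We use the transport generated by the Ornstein–Uhlenbeck semigroup, as in Kim and Milman [21]. For a standard Gaussian $U$, let
$$P_tg(z)=\operatorname{E}g\big(e^{-t}z+\sqrt{1-e^{-2t}}\,U\big),\qquad g_t=P_te^f,\qquad v_t=-\nabla\log g_t.$$
Then $e^{-M_0}\le g_t\le e^{M_0}$, and $p_t=\phi g_t$ satisfies $\partial_tp_t+\operatorname{div}(p_tv_t)=0$.

We have $\nabla g_t=e^{-t}P_t\nabla e^f$. Differentiating the Gaussian kernel gives $\|P_tg\|_{a+j}\le C(1+t^{-j/2})\|g\|_a$ for $j=1,2$. Since $\|\nabla e^f\|_{\beta-1}\le C$,
$$\|\nabla g_t\|_0\le Ce^{-t},\quad\|\nabla g_t\|_1\le Ce^{-t}(1+t^{-1/2}),\quad\|\nabla g_t\|_{\beta+1}\le Ce^{-t}(1+t^{-1}).$$
The same bounds hold for $v_t$, by (H3) when $t\le1$ and by the product rule when $t\ge1$.

Let $F$ be the flow of $v_t$ from $t_0=\varepsilon^4$ to $t_1=3\log(1/\varepsilon)$. Theorem 1 applies with $S_1=C$ and $S=C\log(1/\varepsilon)$.

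Since $e^f$ is Lipschitz, $|g_{t_0}-e^f|\le C(\sqrt{t_0}+t_0R)\le C\varepsilon^2$ on $B_R$. The function $g_{t_1}$ has Gaussian mean one and Lipschitz constant at most $C\varepsilon^3$. Hence $|g_{t_1}-1|\le C\varepsilon^2$ on $B_{R+S_1}$. The identity $p_{t_0}=(p_{t_1}\circ F)\det J_F$ yields
$$\big|\log p-\log[(\phi\circ F)\det J_F]\big|\le C\varepsilon^2\quad\text{on }B_R.$$

Apply Theorem 1 with accuracy $c\varepsilon/R$. The inverse of $J_F$ is bounded, and $|\nabla\log\phi|\le CR$ on the relevant ball. The first bound in (3) follows almost everywhere, and then everywhere by continuity.

The homeomorphism $T$ moves points of $B_R$ by at most $S_1+1$. The ball $B_{R-S_1-2}$ contains $T(0)$ and does not meet $T(\partial B_{R-1})$, so it lies in $T(B_{R-1})$. Gaussian tail bounds and $p\le e^{M_0}\phi$ give the second bound in (3). Splitting the Hellinger integral at $B_{R-1}$ gives $h^2\le(e^{\varepsilon/2}-1)^2+\varepsilon^2/2\le\varepsilon^2$. $\square$

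**Proof of Theorem 3:** We follow the standard likelihood-ratio argument; see [22]. Let $B=B_{R-1}$ with $R=\log n_h$, and let $E$ be the event that all observations lie in $B$. For large $n_h$, $\Pr(E^c)\le n_h^{-2}$.

For a density $q$, put $a(q)=\int_B\sqrt{pq}$ and $L(q)=\sum_i\log(q/p)(Z_i)$. Then
$$\operatorname{E}\big[e^{L(q)/2}\mathbf 1_E\big]=a(q)^{n_h},\qquad2\log a(q)\le-h^2(p,q).$$

For each $W\le n_h$, select one representative from every cell of Lemma 6(a) with $u=1/n_h$. There are at most $\exp(CW\log^3n_h)$ representatives. Within a cell, both $L(q)$ and $2n_h\log a(q)$ vary by at most one. Markov's inequality and a union bound show that, on $E$ and outside an event of probability $n_h^{-2}$,
$$n_hh^2(p,p_T)\le-L(p_T)+CW\log^3n_h\tag{11}$$
simultaneously for all pairs $(W,T)$ in (4).

Let $(W^*,T^*)$ be given by Theorem 2 with $\varepsilon=n_h^{-\beta/(2\beta+d)}$, and write $p^*=p_{T^*}$. This pair is feasible for large $n_h$. By (3),
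$$\int_B\frac{p^2}{p^*}=\int_B\frac{(p-p^*)^2}{p^*}+2\int_Bp-\int_Bp^*\le1+5\varepsilon^2.$$
Markov's inequality therefore gives $-L(p^*)\le5n_h\varepsilon^2+2\log n_h$ on $E$, except with probability $n_h^{-2}$.

For large $n_h$, the penalty in (4) dominates the last term of (11). The definition of $\tilde T$ then implies that, with probability at least $1-3n_h^{-2}$,
$$n_hh^2(p,p_{\tilde T})\le5n_h\varepsilon^2+2\log n_h+W^*\log^4n_h+1.$$
Substituting the bound on $W^*$ and using $h^2\le2$ on the exceptional event completes the proof. $\square$

**Proof of Theorem 4:** Fix a nonzero smooth function $\psi$ with integral zero and support in $(0,1)^d$. For a large integer $N$, consider
$$p_\tau(z)=\phi(z)+cN^{-\beta}\sum_{j\in\{0,\dots,N-1\}^d}\tau_j\psi(Nz-j),\qquad\tau_j\in\{0,1\}.$$
For small $c$, these densities belong to $\mathcal P(\beta,M_0)$, and their pairwise Kullback–Leibler divergences are at most $CN^{-2\beta}$.

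The Varshamov–Gilbert bound [23] gives at least $2^{N^d/8}$ binary vectors with pairwise Hamming distances at least $N^d/8$. The corresponding densities are $c'N^{-\beta}$-separated in $L^1([0,1]^d)$. Part 1 is the classical consequence of Fano's inequality, with $N$ a large multiple of $n_h^{1/(2\beta+d)}$.

For parts 2 and 3, choose $N\asymp\varepsilon^{-1/\beta}$ so that the separation is at least $10\varepsilon$. Total variation error $\varepsilon$ means $L^1$ error $2\varepsilon$. The approximating flow densities are thus $6\varepsilon$-separated on the cube, which lies in $B_{R-1}$.

Two densities whose logarithms differ by at most $\varepsilon$ on the cube are within $e^\varepsilon-1\le2\varepsilon$ in $L^1$ there. The approximants therefore occupy distinct cells, and
$$\mathcal H(\varepsilon)\ge c\,\varepsilon^{-d/\beta}.$$
Lemma 6(a) gives part 2. Lemma 6(b) gives
$$(K\Lambda R)^C\ge\frac{c\,\varepsilon^{-(d/\beta-d_1)}}{\log(2/\varepsilon)},$$
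which proves part 3. This last comparison of entropies is in the spirit of Vitushkin's theorem on superpositions [24]. $\square$

## References

[1] Y. Liu, R. Shen, and X. Shen, "Novel uncertainty quantification through perturbation-assisted sample synthesis," arXiv:2305.18671.

[2] K. Oko, S. Akiyama, and T. Suzuki, "Diffusion models are minimax optimal distribution estimators," *ICML*, 2023.

[3] L. Dinh, J. Sohl-Dickstein, and S. Bengio, "Density estimation using Real NVP," *ICLR*, 2017.

[4] T. Teshima et al., "Coupling-based invertible neural networks are universal diffeomorphism approximators," *NeurIPS*, 2020.

[5] I. Ishikawa et al., "Universal approximation property of invertible neural networks," *J. Mach. Learn. Res.*, 2023.

[6] F. Draxler, S. Wahl, C. Schnörr, and U. Köthe, "On the universality of volume-preserving and coupling-based normalizing flows," *ICML*, 2024.

[7] F. Koehler, V. Mehta, and A. Risteski, "Representational aspects of depth and conditioning in normalizing flows," *ICML*, 2021.

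[8] J. Behrmann et al., "Understanding and mitigating exploding inverses in invertible neural networks," *AISTATS*, 2021.

[9] H. Lee, C. Pabbaraju, A. Sevekari, and A. Risteski, "Universal approximation using well-conditioned normalizing flows," *NeurIPS*, 2021.

[10] Z. Ur Rehman and G. Friesecke, "Sampling Boltzmann distributions via normalizing flow approximation of transport maps," arXiv:2603.14258.

[11] S. Wang and Y. Marzouk, "On minimax density estimation via measure transport," preprint, 2022.

[12] Y. Marzouk, Z. Ren, S. Wang, and J. Zech, "Distribution learning via neural differential equations: A nonparametric statistical perspective," *J. Mach. Learn. Res.*, 2024.

[13] "Diffeomorphic neural maps with rational quadratic spline couplings," arXiv:2612.24616.

[14] X. Tian and X. Shen, "Enhancing accuracy in generative models via knowledge transfer," preprint, 2024.

[15] S. Kaliman and F. Kutzschebauch, "Criteria for the density property of complex manifolds," *Invent. Math.*, 2008.

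[16] E. Andersén and L. Lempert, "On the group of holomorphic automorphisms of $\mathbb C^n$," *Invent. Math.*, 1992.

[17] L. Hörmander, "The boundary problems of physical geodesy," *Arch. Ration. Mech. Anal.*, 1976.

[18] T. Lyche and L. Schumaker, "Local spline approximation methods," *J. Approx. Theory*, 1975.

[19] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

[20] I. Gühring, G. Kutyniok, and P. Petersen, "Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms," *Anal. Appl.*, 2020.

[21] Y.-H. Kim and E. Milman, "A generalization of Caffarelli's contraction theorem via (reverse) heat flow," *Math. Ann.*, 2012.

[22] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, 1995.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

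[24] A. G. Vitushkin, "On Hilbert's thirteenth problem," *Dokl. Akad. Nauk SSSR*, 1954.
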